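# Computational Limits of MAP Sequence Reconstruction in Immunogenomics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germline D genes are observed only through traces that have been trimmed, extended and mutated. Mandalapu et al. (2026) studied the number of traces needed under three models of Bhardwaj et al. (2021), using simple decoders in place of the optimal maximum a posteriori (MAP) decoder. We study the worst-case running time of MAP decoding itself. We fix the alphabet size $q$ and a rational mutation rate $\varepsilon<1-1/q$, and allow polynomially many traces of a gene of length $n$. Our exponential lower bounds assume the randomized Strong Exponential Time Hypothesis. First, for TrimSuffixAndExtend with $\varepsilon>0$, the optimal base of the exponential running time is exactly $q^{\varphi}$, where
$$\varphi=\frac{q}{q-1}\cdot\frac{\ln\big(q(1-\varepsilon)\big)}{\ln\big((q-1)(1-\varepsilon)/\varepsilon\big)}\in(0,1).$$
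A new exact algorithm attains this base. Second, for TrimAndExtend, with or without mutations, the base $q$ of exhaustive search is optimal. Third, SuffixExtend$_t$(TrimSuffix) has a polynomial-time MAP decoder if $t$ is fixed or $\varepsilon=0$, but inherits the first lower bound if $t=n$ and $\varepsilon>0$.

## I. Introduction

An inference problem has a statistical cost, the number of observations it needs, and a computational cost, the time needed to use them optimally. This paper concerns the second cost for germline gene reconstruction.

An antibody gene is assembled from V, D and J segments. During assembly, the ends of the D segment are cut back and random nucleotides are attached. Point mutations accumulate later. Sequencing a repertoire therefore yields many damaged copies, or *traces*, of each segment. Bhardwaj, Pevzner, Rashtchian and Safonova [2] modelled this process by a family of channels. For each channel they asked for an efficient way to find the most likely gene. They gave a polynomial-time algorithm for TrimSuffixAndExtend, and noted that only exhaustive search was known for their other models.

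Mandalapu, Charan, Rameshwar and Weinberger [1] recently studied the trace complexity of three of these channels. They define it through the MAP decoder, which they describe as needing exponential time, and they obtain upper bounds from fast decoders based on modes. They also propose adding mutations to the models. We ask how far such fast decoders can be improved. Can one of them be made to return the MAP estimate, or a sequence of comparable likelihood, on every input? If not, how much time does this take?

### A. Relevant Literature

The closest works are [1] and [2]. The trace complexities reported in [1] are $\Theta(n)$ for TrimSuffixAndExtend, $\Theta(n^2)$ for TrimAndExtend, and between $\Omega(n)$ and $O(n^3)$ for SuffixExtend$_t$(TrimSuffix). We use none of these bounds; see Remark 2 for a caution about the second. We know of no earlier computational lower bound for these channels. For the deletion channel, the sample complexity of maximum likelihood is studied in [3].

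Maximum likelihood decoding of linear codes is NP-hard [4], and tight exponential bounds are known under the Strong Exponential Time Hypothesis (SETH) [5]. In that setting the code is part of the input. Here every sequence is allowed, and the difficulty comes from the hidden trimming points. Among consensus problems, exhaustive search is optimal for binary Closest String under SETH [6], and consensus under cyclic shifts is also hard [7]. These results concern objectives other than our likelihoods.

Our algorithm borrows from Li, Ma and Wang [8] the idea of guessing a few input strings and searching over the positions they leave undecided. They use it for approximation. Here it yields an exact algorithm, through structural properties of MAP estimates that also determine the exponent.

### B. Our Contributions

Fix $q\ge2$ and a rational $\varepsilon\in[0,1-1/q)$, and consider polynomially many traces.

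- For TrimSuffixAndExtend ($W_1$) with $\varepsilon>0$, we give a deterministic MAP decoder with running time $O(q^{(\varphi+\eta)n})$, for any $\eta>0$. Under randomized SETH, $\varphi$ cannot be lowered.
- For TrimAndExtend ($W_2$) and any $\varepsilon$, randomized SETH rules out running time $O(q^{(1-\eta)n})$. Polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$. For $\varepsilon=0$ we also prove NP-hardness by a deterministic reduction. Under these assumptions, the question of [2] has a negative answer for TrimAndExtend and for its mutated version.
- For SuffixExtend$_t$(TrimSuffix) ($W_3$), MAP decoding takes polynomial time if $\varepsilon=0$ or $t$ is fixed. If $\varepsilon>0$ and $t=n$, the lower bounds for $W_1$ apply.

The lower bounds also hold for approximate maximization of the likelihood. They concern worst-case collections of traces, and do not assert hardness on typical traces of a single gene.

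Sec. II sets up the models and a general reduction. Secs. III–V treat the three channels. The longer proofs are in the Appendix.

## II. Channel Models and Preliminaries

The gene is $\mathbf x\in\mathcal X^n$, where $\mathcal X=\{0,\dots,q-1\}$. The channels are as follows.

1. *TrimSuffixAndExtend ($W_1$).* A prefix of uniform length $k\in[0:n]$ is kept. The other symbols are redrawn independently and uniformly.
2. *TrimAndExtend ($W_2$).* A pair $0\le i\le k\le n$ is chosen uniformly, and positions $i+1,\dots,k$ are kept. The other symbols are redrawn independently and uniformly.
3. *SuffixExtend$_t$(TrimSuffix) ($W_3$).* A prefix of uniform length $k\in[0:n]$ is kept and the rest is deleted. A uniform string, of uniform length in $[0:t]$, is appended. Here $t\ge1$.

The channel $W_i^\varepsilon$ then changes each symbol, independently with probability $\varepsilon$, to a uniformly chosen different symbol. Uniform symbols stay uniform, so mutating before the extension, as [2] does for $W_3$, gives the same channel. Implied constants may depend on $q$ and $\varepsilon$.

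Put $A=q(1-\varepsilon)>1$ and $B=q\varepsilon/(q-1)<1$. For a gene $\mathbf x$ and a trace $\mathbf y$, let $w_j=A$ if $x_j=y_j$ and $w_j=B$ otherwise. Let $P_k=\prod_{j\le k}w_j$. Summing over the kept positions shows that $W_i^\varepsilon(\mathbf y|\mathbf x)$ equals $L_i(\mathbf x,\mathbf y)$ times a factor independent of $\mathbf x$, where
$$L_1=\sum_{k=0}^nP_k,\qquad L_2=\sum_{0\le i\le k\le n}\ \prod_{i<j\le k}w_j,\qquad L_3=\sum_{k=(|\mathbf y|-t)_+}^{\min(|\mathbf y|,n)}P_k.\tag{1}$$
If $y_j$ is uniform, then $\mathbb Ew_j=1$ and $\theta:=\mathbb E\sqrt{w_j}<1$.

**Definition 1.** Given traces $\mathbf y^{(1)},\dots,\mathbf y^{(N)}$, a *MAP estimate* (for the uniform prior) is a maximizer of $\prod_iW(\mathbf y^{(i)}|\mathbf x)$ over $\mathcal X^n$. A *near-MAP decoder* is a randomized algorithm that, on every input, returns with probability at least $2/3$ a sequence whose likelihood is at least half the maximum.

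**Definition 2.** The *decoding exponent* $\mathsf E(W)$ is the infimum of the $c$ with the following property. For every $d$, some randomized algorithm finds a MAP estimate with probability at least $2/3$, in time $O(q^{cn})$, on every input with $N\le n^d$.

Exhaustive search gives $\mathsf E(W)\le1$. We use the randomized form of the hypothesis arising from [9].

**Hypothesis (rSETH).** For every $\eta>0$ there is $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\eta)\nu})$.

Our reductions start from constraints whose variables are far apart. For a length $v$, set $m=\lceil v^{1/3}\rceil$. Call $T\subseteq[v]$ *spread* if distinct elements of $T\cup\{0\}$ differ by more than $m$. A *spread $k$-system* is a nonempty set $F$ of forbidden patterns $(S,\alpha)$, where $S$ is spread, $1\le|S|\le k$ and $\alpha\in\mathcal X^S$. For $\mathbf x\in\mathcal X^v$, let $V_F(\mathbf x)$ count the patterns with $\mathbf x_S=\alpha$. The system is *satisfiable* if $V_F$ vanishes somewhere.

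**Lemma 1.** *Satisfiability of spread 3-systems is NP-hard. Under rSETH, for every $\eta>0$ there is $k$ such that no bounded-error algorithm decides satisfiability of spread $k$-systems in time $O(q^{(1-\eta)v})$.*

The proof is in Appendix A.

A trace has no blank positions, so we do not try to represent a constraint by one trace. Instead, we draw all traces from a distribution under which the *expected* log-likelihood counts violated constraints.

A *score* is a family of functions $f=\ln L:\{0,1\}^v\to[0,O(v)]$, one for each large $v$, with $L$ rational and computable in polynomial time. Write $f(\mathbf x,\mathbf y)$ for its value at the agreement vector $\xi_j=\mathbf 1\{x_j=y_j\}$. Let $\Delta_jf=f|_{\xi_j=1}-f|_{\xi_j=0}$ and $\Delta_T=\prod_{j\in T}\Delta_j$. For independent Bernoulli$(1/q)$ variables $\xi_j$, define
$$\lambda_T=q^{-|T|}\,\mathbb E\,\Delta_Tf=(1-1/q)^{-|T|}\,\mathbb E\Big[f\prod_{j\in T}(\xi_j-1/q)\Big].\tag{2}$$
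The two expressions agree because $f$ is affine in each $\xi_j$.

**Definition 3.** A score is *nondegenerate* if, for every $r\ge1$, there is $c_r$ such that $|\lambda_T|\ge v^{-c_r}$ for all large $v$ and all spread $T$ of size $r$.

**Lemma 2.** *Fix $k$ and a nondegenerate score $f$. A randomized polynomial-time algorithm maps any spread $k$-system $F$ of large length $v$ to strings $\mathbf y^{(1)},\dots,\mathbf y^{(N)}\in\mathcal X^v$ with the following property. With probability at least $0.9$, the function $G(\mathbf x)=\sum_if(\mathbf x,\mathbf y^{(i)})$ satisfies*
$$G(\mathbf x)\ge G(\mathbf x')+1\quad\text{for all }\mathbf x,\mathbf x'\text{ with }V_F(\mathbf x)<V_F(\mathbf x').$$

The proof is in Appendix B. The reduction preserves the length $v$, which is what makes our exponents tight.

## III. TrimSuffixAndExtend (Channel $W_1$)

The case $\varepsilon=0$ is solved in [2], so let $\varepsilon>0$ throughout this section. Put
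$$a=\ln A,\qquad b=-\ln B,\qquad h=a+b,\qquad D=b-h/q.$$
For a uniform trace symbol, $D=-\mathbb E\ln w_j$, which is positive by Jensen's inequality. The constant in the abstract is
$$\varphi=\frac q{q-1}\cdot\frac ah=\frac a{a+D}.$$

To see why this ratio appears, view $\ln P_k$ as a walk. A trace has little influence on the last symbols unless its walk ends near or above zero. A position where the traces are evenly split lowers the walk by $D$ on average. A position where they are unanimous raises it by $a$. These changes balance when a fraction $\varphi$ of the positions are evenly split.

We begin with the lower bound.

**Theorem 1.** *Let $\varepsilon>0$. Channel $W_1^\varepsilon$ has no polynomial-time near-MAP decoder unless $\mathrm{NP}=\mathrm{RP}$. Under rSETH, for every $\eta\in(0,\varphi)$ there is $d$ such that no near-MAP decoder runs in time $O(q^{(\varphi-\eta)n})$, even on inputs restricted to $N\le n^d$.*

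The construction appends a common run of zeros to every trace. Let $z_0=\sqrt{v\ln v}$, and compute an integer $c$ within $1$ of $(Dv-hz_0)/a$. For large $v$, we have $c\ge0$ and $v+c\le v/\varphi$.

**Lemma 3.** *The score $f(\mathbf x,\mathbf y)=\ln L_1(\mathbf x0^c,\mathbf y0^c)$, for $\mathbf x,\mathbf y\in\mathcal X^v$, is nondegenerate.*

The proof is in Appendix C.

*Proof of Theorem 1.* Given a spread $k$-system $F$, apply Lemma 2 to this score. Run the decoder on the traces $\mathbf y^{(i)}0^c$, which have length $n=v+c$. Their number is at most $n^d$, for some $d$ depending on $k$.

Replace the last $c$ symbols of the output by zeros. This cannot lower its likelihood, because $L_1$ is increasing in every $w_j$. Hence, when the decoder succeeds, its first $v$ symbols $\hat{\mathbf x}$ satisfy $G(\hat{\mathbf x})\ge\max G-\ln2$. By Lemma 2, $\hat{\mathbf x}$ minimizes $V_F$ with probability at least $0.6$.

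Testing whether $V_F(\hat{\mathbf x})=0$ thus decides satisfiability with one-sided error. Since $(\varphi-\eta)n\le(1-\eta/\varphi)v$, both claims follow from Lemma 1. ∎

We next give a matching algorithm. Fix a rational $\gamma\in(0,1/2)$, and set
$$Q=4N(n+1),\qquad s=\lceil4q/\gamma^4\rceil,\qquad \ell=\lceil1+4\gamma^{-2}(1+h/a)\ln Q\rceil.$$
A *sketch* is a partition of $[n]$ into at most $\ell$ intervals, together with $s$ trace indices for each interval. Indices may repeat. Let $\hat p_j$ be the empirical distribution of the $j$th symbols of the traces chosen for the interval containing $j$. The sketch defines the lists
$$J_j=\{u\in\mathcal X:\hat p_j(u)\ge\max_{u'}\hat p_j(u')-\gamma\}.$$
Call the sketch *narrow* if
$$\sum_j\log_q|J_j|\le(\varphi+6\gamma)n+2C_0\ln^2Q,$$
where $C_0$ is the constant of Lemma 5 below. In an implementation, irrational thresholds may be rounded up.

> **Algorithm 1: Sampled-List Search (SLS)**
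>
> 1. Enumerate all narrow sketches.
> 2. For each one, enumerate all $\mathbf z\in\mathcal X^n$ such that $z_j\in J_j$ for all but at most $\gamma n$ positions.
> 3. Compute $\prod_iL_1(\mathbf z,\mathbf y^{(i)})$ exactly for each candidate, and return the best.

**Theorem 2.** *Let $\varepsilon>0$ and $\eta>0$. For small enough $\gamma$, SLS returns a MAP estimate for $W_1^\varepsilon$ on every input, in time $q^{(\varphi+\eta)n}\exp(O_\eta(\ln^2Q))$.*

Fix a MAP estimate $\mathbf x$, and define
$$\pi_{ik}=\frac{P_k(\mathbf x,\mathbf y^{(i)})}{L_1(\mathbf x,\mathbf y^{(i)})},\qquad\omega_{ij}=\sum_{k\ge j}\pi_{ik},\qquad M_j=\sum_i\omega_{ij},$$
$$p_j(u)=\frac1{M_j}\sum_i\omega_{ij}\mathbf 1\{y_j^{(i)}=u\}.$$
Thus $\omega_{ij}$ is the posterior probability, given $\mathbf x$, that trace $i$ kept position $j$. The distribution $p_j$ is a vote weighted by these probabilities. We have $N=M_0\ge M_1\ge\dots\ge M_n>M_{n+1}=0$. The proof has three steps.

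*Step 1.* The total weight decays at most polynomially. Otherwise, copying the suffix of one trace would improve $\mathbf x$.

**Lemma 4.** *We have $M_n\ge Q^{-h/a}$. Hence $\ln(M_1/M_n)\le(1+h/a)\ln Q$.*

*Step 2.* The estimate wins every vote, and its average share of the vote is large.

**Lemma 5.** *For every $j$, the symbol $x_j$ maximizes $p_j$. Moreover, for a constant $C_0=C_0(q,\varepsilon)$,*
$$\sum_{j=1}^n\big(1-p_j(x_j)\big)\le\frac ah\,n+C_0\ln^2Q.$$

*Step 3.* A few traces approximate almost all the votes.

**Lemma 6.** *Some narrow sketch has $x_j\in J_j$ for all but at most $\gamma n$ positions.*

These lemmas are proved in Appendices D–F.

*Proof of Theorem 2.* By Lemma 6, SLS examines $\mathbf x$, so its output is a MAP estimate. There are at most $\ell(nN^s)^\ell=\exp(O_\gamma(\ln^2Q))$ sketches. Each narrow sketch yields at most $2^{H_2(\gamma)n}q^{\gamma n}\prod_j|J_j|$ candidates, where $H_2$ is the binary entropy. Each candidate is evaluated in polynomial time. It suffices to choose $\gamma$ with $7\gamma+H_2(\gamma)\le\eta$. ∎

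**Corollary 1.** *Under rSETH, $\mathsf E(W_1^\varepsilon)=\varphi$ for every rational $\varepsilon\in(0,1-1/q)$.*

The exponent in Theorem 2 is unchanged as long as $N=2^{o(\sqrt n)}$. The value $\varphi$ tends to $1$ as $\varepsilon\to1-1/q$. As $\varepsilon\to0$, it tends to zero, but only at rate $1/\ln(1/\varepsilon)$. For the DNA alphabet, the formula gives the following values.

| $\varepsilon$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.25 |
|---|---|---|---|---|---|
| $\varphi$ | 0.231 | 0.322 | 0.440 | 0.518 | 0.667 |
| base $4^\varphi$ | 1.38 | 1.56 | 1.84 | 2.05 | 2.52 |

## IV. TrimAndExtend (Channel $W_2$)

Under $W_2$ the kept interval can start anywhere. A trace can therefore influence a symbol without agreeing with the earlier ones, and the reduction needs no padding.

**Theorem 3.** *Let $\varepsilon\in[0,1-1/q)$ be rational. Channel $W_2^\varepsilon$ has no polynomial-time near-MAP decoder unless $\mathrm{NP}=\mathrm{RP}$. Under rSETH, for every $\eta\in(0,1)$ there is $d$ such that no near-MAP decoder runs in time $O(q^{(1-\eta)n})$, even on inputs restricted to $N\le n^d$.*

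**Lemma 7.** *The score $f=\ln L_2$, with $n=v$, is nondegenerate.*

The proof is in Appendix G.

*Proof of Theorem 3.* Apply Lemma 2 to this score, and run the decoder on the resulting strings. With probability at least $0.6$, its output minimizes $V_F$. Since $n=v$, Lemma 1 gives both claims. ∎

**Corollary 2.** *Under rSETH, $\mathsf E(W_2^\varepsilon)=1$ for every rational $\varepsilon\in[0,1-1/q)$.*

For the mutation-free channel studied in [1], NP-hardness does not need randomness.

**Theorem 4.** *For $\varepsilon=0$ and every $q\ge2$, computing a MAP estimate for $W_2$, or a sequence with at least half its likelihood, is NP-hard under deterministic reductions.*

The proof is in Appendix H.

*Remark 1.* Repeating every trace $n^C$ times multiplies all log-likelihood gaps by $n^C$. Theorems 1, 3 and 4 therefore remain true when the factor $2$ is replaced by $2^{n^C}$, for any fixed $C$.

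*Remark 2.* The separation between $W_1$ and $W_2$ shown here is independent of the statistical separation stated in [1]. That statement relies on an $O(n^{-2})$ bound for the divergence between $W_2(\cdot|0^n)$ and $W_2(\cdot|0^{n-1}1)$, and this bound does not hold. The event that the last $\lceil n/2\rceil$ symbols are zero has probability asymptotic to $q/((q-1)n)$ under the first law and $1/((q-1)n)$ under the second. By data processing, the divergence is $\Omega(1/n)$.

## V. SuffixExtend$_t$(TrimSuffix) (Channel $W_3$)

Here the length of a trace locates its trimming point to within $t$ positions.

**Theorem 5.** *For channel $W_3^\varepsilon$:*

1. *If $\varepsilon=0$, a MAP estimate can be found in time $\mathrm{poly}(n,N,t)$.*
2. *For any $\varepsilon$, a MAP estimate can be found in time $q^t\,\mathrm{poly}(n,N,t)$.*
3. *If $\varepsilon>0$ and $t=n$, both lower bounds of Theorem 1 hold.*

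*Proof.* For $\varepsilon=0$, the value $L_3(\mathbf x,\mathbf y)$ is a nondecreasing function of the length of the common prefix of $\mathbf x$ and $\mathbf y$. Take a MAP estimate and a trace that shares the longest prefix with it. Truncate that trace, or pad it with zeros, to length $n$. Replacing the estimate by this sequence shortens no common prefix. So it suffices to try $N$ candidates.

For the second claim, put $k_0=(|\mathbf y|-t)_+$. By (1), $L_3$ is $\prod_{j\le k_0}w_j$ times a function of at most $t$ consecutive symbols of $\mathbf x$. The full likelihood is thus a product of nonnegative functions of windows of length at most $t$. The Viterbi algorithm maximizes it using $q^t$ states per position.

Finally, if $t=|\mathbf y|=n$, then $L_3=L_1$. The instances of Theorem 1 therefore apply unchanged. ∎

When $\varepsilon>0$ and $t=n$, these results place the exponent of $W_3^\varepsilon$ in $[\varphi,1]$ under rSETH. We leave its exact value open. We also have not treated the model of [2] in which extensions of random length on both sides destroy the alignment.

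## Appendix

### A. Proof of Lemma 1

Consider a $k$-CNF on $\nu$ variables, each occurring in a bounded number of clauses. We use the standard passage to $q$-ary variables (compare [5], [6]). Fix $g$ and split the variables into groups of at most $g$. Represent each group by $e=\lceil g/\log_2q\rceil$ symbols, through a surjection from $\mathcal X^e$ onto its assignments. Each clause becomes a set of forbidden patterns on at most $ke$ symbols.

There are $v_0=e\lceil\nu/g\rceil$ symbols, and each shares a pattern with boundedly many others. Colour them greedily with $O(1)$ colours so that the symbols of any pattern have distinct colours. List the colour classes one after another, placing $\lceil\sqrt{v_0}\rceil$ unused positions before each class. The total length is $v=v_0+O(\sqrt{v_0})$. For large $\nu$, the result is an equisatisfiable spread $ke$-system, and
$$q^v\le2^{(1+(\log_2q)/g+o(1))\nu}.$$

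Taking $g=e=1$ proves the first claim, because 3-SAT with at most four occurrences per variable is NP-hard [11].

For the second claim we use the sparsification lemma [10], in the following form [9]. For all $k$ and $\beta>0$, a $k$-CNF on $\nu$ variables can be written, in time $2^{\beta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\beta\nu}$ $k$-CNFs on the same variables. In each of them, every variable occurs in $O_{k,\beta}(1)$ clauses.

Suppose that, for some $\eta\in(0,1)$, spread systems of every fixed width can be decided in time $O(q^{(1-\eta)v})$. Choose $g$ and $\beta$ such that
$$\beta+(1-\eta)\big(1+(\log_2q)/g\big)<1-\eta/2.$$
Sparsify, convert each formula, and decide each system with $O(\nu)$ repetitions to control the error. This decides $k$-SAT in time $O(2^{(1-\eta/2)\nu})$ for every $k$, contradicting rSETH. ∎

### B. Proof of Lemma 2

Let $\psi_{T,\alpha}(\mathbf x)=\prod_{j\in T}(\mathbf 1\{x_j=\alpha_j\}-1/q)$. For uniform $\mathbf y$, the $j$th factor of $\psi_{T,\alpha}(\mathbf y)$ has mean zero. Its product with $\xi_j$ has mean $(\mathbf 1\{x_j=\alpha_j\}-1/q)/q$. Since $f$ is affine in each $\xi_j$, averaging one coordinate at a time gives the convolution identity
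$$\mathbb E_{\mathbf y}\big[\psi_{T,\alpha}(\mathbf y)f(\mathbf x,\mathbf y)\big]=\lambda_T\,\psi_{T,\alpha}(\mathbf x).\tag{3}$$
Also, $\mathbb E_{\mathbf y}f(\mathbf x,\mathbf y)$ does not depend on $\mathbf x$.

Expand each pattern as $\mathbf 1\{\mathbf x_S=\alpha\}=\sum_{T\subseteq S}q^{-|S\setminus T|}\psi_{T,\alpha}(\mathbf x)$. This gives
$$V_F=\text{const}+\sum_{l=1}^H\beta_l\psi_l,\qquad0<\beta_l\le1,\quad H=O(v^k),$$
where each $\psi_l$ belongs to a nonempty spread set $T_l$ of size at most $k$. Write $\lambda_l=\lambda_{T_l}$. By nondegeneracy, $|\lambda_l|\ge\tau:=v^{-C}$ for an integer $C$ depending on $k$.

Estimate each $\lambda_l$ from (2) by sampling. By Hoeffding's inequality, polynomial time suffices to obtain rationals $\hat\lambda_l$ that are all within $\tau/(16H)$ of their targets, with probability at least $0.97$. In that case $|\hat\lambda_l|\ge\tau/2$ and $|\lambda_l/\hat\lambda_l-1|\le1/(8H)$. The algorithm gives up if some $|\hat\lambda_l|<\tau/2$.

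Set $\kappa=\tau/(2H)$ and
$$\mu(\mathbf y)=q^{-v}\Big(1-\kappa\sum_l\frac{\beta_l}{\hat\lambda_l}\psi_l(\mathbf y)\Big).$$
The expression in parentheses lies in $[0,2]$ and has uniform mean $1$. So $\mu$ is a distribution, and it can be sampled by rejection from the uniform distribution. By (3), there is a constant $C'$ such that, for every $\mathbf x$,
$$\big|\mathbb E_{\mathbf y\sim\mu}f(\mathbf x,\mathbf y)-C'+\kappa V_F(\mathbf x)\big|\le\kappa/8.$$

Draw $N=\lceil C''v^3/\kappa^2\rceil$ strings from $\mu$, where $C''$ is a large constant. Since $0\le f\le O(v)$, Hoeffding's inequality and a union bound over $\mathcal X^v$ apply. With probability at least $0.97$, they give $|G(\mathbf x)/N-\mathbb E_\mu f(\mathbf x,\mathbf y)|\le\kappa/8$ for all $\mathbf x$. Then $V_F(\mathbf x)<V_F(\mathbf x')$ implies
$$G(\mathbf x)-G(\mathbf x')\ge N\kappa/2\ge1.$$
Stopping the sampler after polynomially many steps adds at most $0.01$ to the failure probability. ∎

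### C. Proof of Lemma 3

Let $p=1/q$, let $T$ be spread of fixed size $r$, and put $\chi_T=\prod_{j\in T}(\xi_j-p)$. By (2), it suffices to prove $\mathbb E[f\chi_T]\ge v^{-O(1)}$. We have
$$f=\ln\Big(\sum_{k<v}P_k+\Gamma P_v\Big),\qquad\Gamma=\sum_{i=0}^cA^i,\qquad\ln\Gamma=Dv-hz_0+O(1).$$

First we discard the middle terms. Put $I=\sum_{k\le m}P_k\ge1$ and $\tilde f=\ln(I+\Gamma P_v)$. Since $\ln(1+u)\le\sqrt u$,
$$0\le f-\tilde f\le\sum_{m<k<v}\sqrt{P_k}.$$
The right side has mean $O(\theta^m)=v^{-\omega(1)}$. As $|\chi_T|\le1$, we may replace $f$ by $\tilde f$.

Let $v'=v-m$ and $Z=\sum_{m<j\le v}(\xi_j-p)$. Since $\ln w_j=h\xi_j-b$, we have $\ln(P_v/P_m)=hZ-Dv'$. With $\sigma(u)=\ln(1+e^u)$, it follows that
$$\tilde f=\ln I+\sigma\big(h(Z-z_0)+U\big).$$
Here $U=Dm+\ln(P_m/I)+O(1)$ depends only on $\xi_1,\dots,\xi_m$, and $|U|=O(m)=o(z_0)$.

All elements of $T$ exceed $m$, so $\mathbb E[\chi_T\ln I]=0$. By exchangeability, $K_r(z):=\mathbb E[\chi_T\mid Z=z]$ is the same for all $r$-subsets of $\{m+1,\dots,v\}$. Therefore
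$$\mathbb E[\tilde f\chi_T]=\mathbb E\big[\sigma\big(h(Z-z_0)+U\big)K_r(Z)\big].\tag{4}$$

Multiply $\chi_T$ by $Z$ and use $(\xi_j-p)^2=(1-2p)(\xi_j-p)+p(1-p)$. This gives the Krawtchouk recurrence
$$zK_r=(v'-r)K_{r+1}+r(1-2p)K_r+rp(1-p)K_{r-1},$$
with $K_0=1$ and $K_1=z/v'$. For $z\ge z_0/2$ we have $v'/z^2\le4/\ln v$. Induction on $r$ then gives
$$K_r(z)=(1+o(1))(z/v')^r,$$
uniformly over attainable $z\ge z_0/2$.

Now consider the integrand in (4), for large $v$.

- If $Z<z_0/2$, its absolute value is at most $e^{-hz_0/2+O(m)}=v^{-\omega(1)}$.
- If $Z\ge z_0/2$, it is nonnegative.
- If $Z\ge2z_0$, it is at least $v^{-r}$.

It remains to bound the probability of the last event. Put $j=\lceil pv'+2z_0\rceil$. The type-class bound [12, Thm. 11.1.4] gives
$$\Pr(Z\ge2z_0)\ge\frac{\exp\big(-v'\,\mathrm{KL}(j/v'\,\|\,p)\big)}{v'+1}.$$
Since $\mathrm{KL}(u\|p)\le(u-p)^2/(p(1-p))$, the right side is at least $v^{-O(1)}$. ∎

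### D. Proof of Lemma 4

Let $j$ be the largest index with $M_j>1/2$. It exists because $M_0=N$. The sum defining $M_j$ has at most $N(n+1)$ terms $\pi_{ik}$. So there are a trace $i$ and an index $k\ge j$ with $\pi_{ik}\ge2/Q$. By the choice of $j$, we have $M_{k+1}\le1/2$.

Replace the last $n-k$ symbols of $\mathbf x$ by those of $\mathbf y^{(i)}$. The likelihood of trace $i$ is multiplied by at least $\pi_{ik}A^{n-k}$. For any other trace $l$, the terms $P_0,\dots,P_k$ are unchanged, so its likelihood is multiplied by at least $1-\omega_{l,k+1}$. Optimality of $\mathbf x$ gives
$$1\ge\pi_{ik}A^{n-k}\prod_{l\ne i}(1-\omega_{l,k+1})\ge\frac2QA^{n-k}(1-M_{k+1})\ge\frac{A^{n-k}}Q.$$
Hence $B^{n-k}\ge Q^{-b/a}$, and
$$M_n\ge\pi_{in}\ge\pi_{ik}B^{n-k}\ge Q^{-1-b/a}=Q^{-h/a}.$$
The second claim follows from $M_1\le Q$. ∎

### E. Proof of Lemma 5

The first claim is the usual fixed-point property behind the EM algorithm [13]. Changing $x_j$ to $u$ multiplies the factor $w_j$ of trace $i$ by
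$$r_i=\exp\big(h\,\mathbf 1\{y^{(i)}_j=u\}-h\,\mathbf 1\{y^{(i)}_j=x_j\}\big).$$
The likelihood of that trace is multiplied by $1-\omega_{ij}+\omega_{ij}r_i\ge r_i^{\omega_{ij}}$. The total likelihood is therefore multiplied by at least $\exp\big(hM_j(p_j(u)-p_j(x_j))\big)$. Optimality forces $p_j(u)\le p_j(x_j)$.

For the second claim, write $w_{ij}$ for the factor $w_j$ of trace $i$. Define
$$d_j=\frac1{M_j}\sum_i\omega_{ij}\ln w_{ij}=hp_j(x_j)-b,\qquad S_j=\sum_{l=j}^nM_ld_l.$$
For each trace $i$, exchanging the order of summation gives
$$\sum_{l>j}\omega_{il}\ln w_{il}=\sum_{k\ge j}\pi_{ik}\ln\frac{\pi_{ik}}{\pi_{ij}}\ge\sum_{k\ge j}\pi_{ik}\ln\frac{\pi_{ik}}{\omega_{ij}}\ge-\omega_{ij}\ln(n+1).$$
The last step bounds the entropy of a distribution on at most $n+1$ points. Sum over $i$ and use $d_j\ge-b$. This gives $S_j\ge-\Lambda M_j$, where $\Lambda=b+\ln(n+1)$.

Since $M_j$ is nonincreasing, summation by parts yields
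$$\sum_{j=1}^nd_j=\frac{S_1}{M_1}+\sum_{j=2}^nS_j\Big(\frac1{M_j}-\frac1{M_{j-1}}\Big)\ge-\Lambda\Big(1+\sum_{j=2}^n\Big(1-\frac{M_j}{M_{j-1}}\Big)\Big).$$
As $1-u\le-\ln u$, the right side is at least $-\Lambda(1+\ln(M_1/M_n))$. By Lemma 4, this is at least $-O(\ln^2Q)$. The claim follows because $1-p_j(x_j)=(a-d_j)/h$. ∎

### F. Proof of Lemma 6

Partition $[n]$ greedily from the left. An interval starting at $j_0$ continues as long as $M_j\ge(1-\gamma^2/4)M_{j_0}$. By Lemma 4, there are at most $\ell$ intervals.

For $j$ in such an interval, consider the distributions $(\omega_{ij}/M_j)_i$ and $(\omega_{ij_0}/M_{j_0})_i$. Both dominate the vector $(\omega_{ij}/M_{j_0})_i$, whose mass is at least $1-\gamma^2/4$. Their $\ell_1$ distance is thus at most $\gamma^2/2$. Draw the $s$ indices of the interval independently from the second distribution. Then
$$\mathbb E\|\hat p_j-p_j\|_1\le\sqrt{q/s}+\gamma^2/2\le\gamma^2.$$
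Call $j$ *bad* if $\|\hat p_j-p_j\|_1>\gamma$. By Markov's inequality, the expected number of bad positions is at most $\gamma n$. Fix a sketch with at most this many.

Suppose that $j$ is not bad. Then each difference $\hat p_j(u)-\hat p_j(u')$ is within $\gamma$ of $p_j(u)-p_j(u')$. Since $x_j$ maximizes $p_j$, it belongs to $J_j$. Moreover, every $u\in J_j$ has $p_j(u)\ge p_j(x_j)-2\gamma$. Summing over $J_j$ gives $p_j(x_j)\le1/|J_j|+2\gamma$.

Each bad position contributes at most $1$ to the next sum, so Lemma 5 gives
$$\sum_j\Big(1-\frac1{|J_j|}\Big)\le\Big(\frac ah+3\gamma\Big)n+C_0\ln^2Q.$$
Finally, convexity of $-\log_qu$ on $[1/q,1]$ gives
$$\log_q|J_j|\le\frac q{q-1}\Big(1-\frac1{|J_j|}\Big).$$
Since $q/(q-1)\le2$, the sketch is narrow. ∎

### G. Proof of Lemma 7

Let $T$ be spread of fixed size $r$. Write $L_2=L'+L''$, where $L''$ collects the intervals that contain at least two points of $T$. Then
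$$L'=\beta_0+\sum_{j\in T}\beta_jw_j,$$
with coefficients depending only on the positions outside $T$. The empty intervals give $\beta_0\ge1$, and the singletons give $\beta_j\ge1$.

Treat $(w_j)_{j\in T}$ as real variables. Then
$$(-1)^{r-1}\Delta_T\ln L'=\int_{[B,A]^T}\frac{(r-1)!\prod_{j\in T}\beta_j}{(L')^r}\,dw\ge\Big(\frac{A-B}{L'_{\max}}\Big)^r,$$
where $L'_{\max}$ is the value of $L'$ when $w_j=A$ for all $j\in T$. Each interval contributes at most $A$ to $\mathbb EL'_{\max}$, so $\mathbb EL'_{\max}\le A(v+1)^2$. Jensen's inequality gives
$$|\mathbb E\,\Delta_T\ln L'|\ge\Big(\frac{A-B}{A(v+1)^2}\Big)^r.\tag{5}$$

Next, $0\le\ln L_2-\ln L'\le\ln(1+L'')\le\sqrt{L''}$. Each interval counted in $L''$ contains at least $m$ positions outside $T$. For any fixed values on $T$, subadditivity of the square root therefore gives
$$\mathbb E\sqrt{L''}\le(v+1)^2A^{r/2}\theta^m.$$
The operator $\Delta_T$ has $2^r$ terms, so $|\mathbb E\,\Delta_T(\ln L_2-\ln L')|=v^{-\omega(1)}$. Together with (5), this shows that $|\lambda_T|=\Omega(v^{-2r})$. ∎

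### H. Proof of Theorem 4

Take a 3-CNF with $\nu$ variables and $H$ clauses, in which no clause repeats a variable. Let $g=C(\nu+H)^2$ for a large integer $C$, and let $n=2\nu g$. Divide $[n]$ into $2\nu$ blocks of length $g$, and assign the odd-numbered blocks to the variables.

We create $N=Hn^2$ traces, with $n^2$ for each clause. Put $s=\lceil\log_qN\rceil$, so that $s\le g$. The *background* of trace $i\in[0:N-1]$ repeats the $s$ base-$q$ digits of $i$ periodically. For each literal in its clause, overwrite the block of that variable with $1^g$ if the literal is positive, and with $0^g$ if it is negative.

Let $\rho_i$ be the length of the longest interval on which $\mathbf x$ agrees with trace $i$. Since $A=q$ and $B=0$,
$$\rho_i\le\log_qL_2(\mathbf x,\mathbf y^{(i)})\le\rho_i+2\log_q(n+1).$$
If the formula is satisfiable, fill each variable block with its truth value. The average of $\log_qL_2$ over the traces is then at least $g$.

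Suppose that the formula is unsatisfiable, and take any $\mathbf x$. Distinct backgrounds differ in every window of $s$ positions. So at most $n$ backgrounds agree with $\mathbf x$ on some such window. For every other trace, an interval of agreement meets at most one overwritten block, and hence $\rho_i\le g+2s$.

Declare a variable true if more than half of its block in $\mathbf x$ consists of ones. Some clause is then false. In the traces of that clause, every overwritten block agrees with $\mathbf x$ in at most $g/2$ positions. Apart from the exceptional traces above, they have $\rho_i\le g/2+2s$. The average of $\log_qL_2$ is therefore at most
$$g-\frac g{2H}+2s+\frac{n^2}N+2\log_q(n+1)<g-1,$$
for large $C$.

Thus $\max_{\mathbf x}\prod_iL_2$ is at least $q^{gN}$ in the satisfiable case, and less than $q^{(g-1)N}$ otherwise. Any sequence with at least half the maximum likelihood distinguishes the two cases. ∎
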